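# Optimal Chattering Reduction via Dynamic Sliding Manifolds for Minimum-Phase Actuators of Any Relative Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study relay control of a linear single-input plant through a stable linear actuator of relative degree $r\ge2$, using a dynamic sliding manifold obtained by filtering a static sliding variable. Chattering is measured by ultimate bounds over all Filippov solutions and all input disturbances below the relay gain. For a compact family of minimum-phase actuators of relative degree $r$, one manifold of order $r$ with poles at $-a$ reduces the state amplitude to $O(a^{-(r+1)})$. This rate is optimal among manifolds of fixed order that meet the stability constraints and have poles of modulus at most $a$. For actuators without imaginary zeros, such manifolds can make the amplitudes of both the state and the sliding variable arbitrarily small if and only if the actuator is minimum phase and the order is at least $r$. For the undisturbed integrator with a second-order actuator, we also find the exact leading terms of the amplitudes for a first-order manifold with a fast pole and a slow zero.

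## I. Introduction

Sliding mode control rejects bounded matched disturbances by switching on a sliding manifold [1]. If actuator dynamics lie between the relay and the plant, the sliding motion is typically replaced by an oscillation called chattering [2], [3]. It has been analyzed by harmonic balance (HB) [2], [4], by exact computation of periodic motions [5], [6], and by singular perturbations for fast actuators [7]. Remedies include observers [8] and linear compensators tuned in the frequency domain [6], [9].

A dynamic sliding manifold (DSM) places a linear filter in the sliding variable [10], and it was used against unmodeled dynamics in [11]. The closest work is that of Nöther, Watermann and Reger [12]. They consider an undisturbed integrator with the actuator $1/(\tau s+1)^2$. They show that a first-order DSM has smaller HB amplitudes than the static sliding manifold (SSM), for both the sliding variable and the state. Their proof takes a limit in which the sliding dynamics lose asymptotic stability, and HB does not bound the actual solutions. They leave more general systems and the control effort to future work.

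Here we prove bounds for the actual solutions, with the same relay, gain and reaching law.

- **Theorem 1** treats linear plants with stable sliding dynamics and compact families of minimum-phase actuators of a common relative degree $r\ge2$. A DSM of order $r$ with poles at $-a$ gives the state amplitude $O(a^{-(r+1)})$ under disturbances, with a bounded steady-state command. For the system of [12] this is $O(a^{-3})$, whereas the HB amplitude there has order $a^{-3/2}$. The exponent is optimal for DSMs of fixed order that meet the stability constraints.
- **Theorem 2** determines, for actuators without imaginary zeros, exactly which orders allow both amplitudes to be made arbitrarily small.
- **Theorem 3** returns to the undisturbed system and the first-order DSM of [12]. It gives the true amplitudes for large $a$, with asymptotically stable sliding dynamics.

The optimality of the rate and the lower bounds on the order refer to the worst admissible disturbance. Our designs use the classical idea of high-gain stabilization of minimum-phase systems [13]. The obstruction from unstable zeros adapts the interpolation argument of sensitivity theory [14]. The energy function for Theorem 3 starts from the usual one for relay systems of relative degree two, cf. [15].

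Section II states the problem. Section III bounds the chattering of a given manifold from above and below. Section IV contains the theorems, Section V applies them to the system of [12], and Section VI concludes.

## II. Problem Statement

Consider the plant
$$\dot\eta=F_{11}\eta+F_{12}x,\qquad \dot x=\varphi+u,\qquad \varphi=F_{21}\eta+F_{22}x,\tag{1}$$
with scalar $x,u$ and Hurwitz $F_{11}$. Every single-input linear plant with a static sliding variable $x$ of relative degree one and asymptotically stable sliding dynamics has this form after scaling $x$. The integrator is the case without $\eta$ and with $\varphi=0$.

The actuator is a minimal realization
$$\dot\xi=A_\xi\xi+b_\xi(u_{\rm a}+d),\qquad u=c_\xi\xi\tag{2}$$
of $A(s)=\beta B_{\rm a}(s)/P_{\rm a}(s)$. Here $B_{\rm a},P_{\rm a}$ are monic, $P_{\rm a}$ is Hurwitz, $A(0)=1$, and $r=\deg P_{\rm a}-\deg B_{\rm a}\ge2$. The actuator is *minimum phase* if $B_{\rm a}$ is Hurwitz, in which case $\beta>0$. The state $\xi$ is not measured, and $d$ is a measurable disturbance.

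A DSM of order $m$ and its control law are
$$\dot z=F_zz+g_zx,\qquad \sigma=x+h_zz,\qquad u_{\rm a}=v-\varphi-h_z\dot z,\qquad v=-K\operatorname{sign}\sigma,\tag{3}$$
with $z\in\mathbb R^m$ and fixed $K>0$. We describe it by
$$W(s)=1+h_z(sI-F_z)^{-1}g_z=N(s)/D(s),\qquad D=\det(sI-F_z).$$
Any two monic polynomials $N,D$ of degree $m$ can occur, and $m=0$ is the SSM. An ideal actuator gives $\dot\sigma=v+d$, so every disturbance with $\sup|d|<K$ is rejected. Solutions are Filippov solutions [16], so $v\in[-K,K]$ when $\sigma=0$.

The *chattering amplitude* $\hat y$ of a signal $y$ is its least uniform ultimate bound. That is, $\hat y$ is the infimum of all $\rho$ with the following property. For each $\delta<K$ and each bounded set of initial states there is $t_1$ such that $|y(t)|\le\rho$ for almost all $t\ge t_1$, along all solutions from that set with $|d|\le\delta$. We write $\hat y^0$ if only $d=0$ is allowed. Thus $\hat y^0\le\hat y$.

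## III. Chattering Analysis for a Given Sliding Manifold

### A. Stability Constraints

Regard $w=v+d$ as the input of the linear, partially closed loop. Put
$$\Phi=F_{22}+F_{21}(sI-F_{11})^{-1}F_{12},\qquad Z=\det(sI-F_{11}),$$
and write $1-A=sQ/P_{\rm a}$. Define the monic polynomials
$$B=ZB_{\rm a},\qquad M=Z\,(s-\Phi)\,Q,\qquad R=MD+\beta BN.$$
With $n=\deg M$ we have $\deg B=n-r$ and $\deg R=n+m$.

Equations (1)–(3) give $[(s-\Phi)(1-A)+sAW]x=Aw$. Multiplying by $ZP_{\rm a}D$ shows that the linear part has characteristic polynomial $sR$. The transfer functions from $w$ to $\sigma$ and $x$ are
$$G=\frac Ts,\qquad H=\frac GW=\frac{\beta B}{sM}(1-T),\qquad\text{where } T=\frac{\beta BN}{R}.\tag{4}$$

A DSM is *admissible* if $D$, $N$ and $R$ are Hurwitz. These are the stability constraints of [12], which concern the filter, the sliding dynamics and the linear loop, respectively. They imply $T(0)>0$.

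### B. Upper Bounds

For a stable proper transfer function $f$ with impulse response $f(t)$, including any Dirac term, let
$$\|f\|_\nu=\int_0^\infty(1+\nu t)|f(t)|\,dt,\qquad \nu\ge0.$$
This norm is submultiplicative and satisfies $\|f(s)\|_a=\|f(as)\|_1$. The norm $\|f\|_0$ is the peak-to-peak gain.

**Lemma 1.** *For an admissible DSM and any $\nu>0$,*
$$\hat\sigma\le\frac{4K}{\nu}\|T\|_\nu,\qquad \hat x\le4K\|T\|_\nu\left\|\frac1{(s+\nu)W}\right\|_0 .$$
*Moreover, with $C$ depending only on the plant,*
$$\hat\eta\le C\hat x,\qquad \hat u\le2K\|T/W\|_0+C\hat x,\qquad \hat u_{\rm a}\le K+\hat u+2K\|T\|_0 .$$

*Proof.* Split $\sigma=y+e$ into the contribution of the simple eigenvalue $0$ and that of the stable modes. Then $\dot y=T(0)w$. Up to a decaying transient, $e$ is the response of $(T(s)-T(0))/s$ to $w$. This function has impulse response $-\int_t^\infty T$, and $|w|\le2K$. Hence $\hat e\le2K\int t|T(t)|\,dt$.

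Whenever $|y|>|e|$, the signs of $\sigma$ and $y$ agree, so $\frac d{dt}|y|\le-T(0)(K-\delta)$. Therefore $\hat y\le\hat e$ and $\hat\sigma\le4K\int t|T(t)|\,dt$.

Up to transients, $\dot\sigma=Tw$. So $\dot\sigma+\nu\sigma$ has amplitude at most $4K\|T\|_\nu$. This signal drives $x$ through the stable system $1/((s+\nu)W)$, which gives the bound on $\hat x$. The remaining bounds follow from the stability of $F_{11}$ and from $\dot x=(T/W)w$, $u=\dot x-\varphi$ and $u_{\rm a}=v+u-\dot\sigma$. ∎

### C. Lower Bounds

Put $\Lambda(\omega)=|\beta B({\rm i}\omega)|/(\omega|M({\rm i}\omega)|)$, which does not depend on the DSM. If $A$ has no imaginary zeros, there is $c_0>0$ with
$$\Lambda(\omega)\ge c_0(1+\omega)^{-r-1}\qquad(\omega>0).\tag{5}$$

**Lemma 2.** *Let the DSM be admissible and let $\Omega>0$.*

*(a) If $G({\rm i}\Omega)$ is real and negative, then $\hat\sigma\ge2K|G({\rm i}\Omega)|$ and $\hat x\ge2K\Lambda(\Omega)$.*

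*(b) There is an absolute constant $\delta_0>0$ with the following property. If $G({\rm i}j\Omega)=-g\,(j^{-2}+\delta_j)$ for $j=1,3$, with $g>0$ and $|\delta_j|\le\delta_0$, then $\hat x\ge K\Lambda(\Omega)/4$.*

*Proof.* Call a signal antiperiodic if it changes sign under a shift by $\pi/\Omega$. Each bounded antiperiodic input of the linear part has a unique antiperiodic state response.

Let $w_0$ be an antiperiodic trigonometric polynomial with $|w_0|\le2K$ and responses $\sigma_0,x_0$. Suppose that for some $c_1>0$,
$$w_0>0,\qquad \sigma_0\le-c_1\sin\Omega t\qquad\text{on }I=(0,\pi/\Omega).\tag{6}$$
We claim that $\hat\sigma\ge\max|\sigma_0|$ and $\hat x\ge\max|x_0|$.

Let $l=\deg R+1$. Choose an antiperiodic function $\phi$ that is smooth away from the multiples of $\pi/\Omega$ and equals $\operatorname{sign}(t)\,t^l/l!$ near $0$. With $s=d/dt$, the input $w_1=sR\phi$ has the responses $\sigma_1=\beta BN\phi$ and $x_1=\beta BD\phi$. The input $w_1$ is bounded and tends to $1$ at both ends of $I$. Also $|\sigma_1|\le C\sin\Omega t$ on $I$.

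For small $\varepsilon>0$, the input $w=(1-\varepsilon)w_0+\varepsilon^2w_1$ therefore satisfies
$$0<\inf_Iw\le\sup_Iw<2K,\qquad \sigma<0\ \text{ on }I.$$
Its response is a periodic closed-loop solution, with $v=K$ and $d=w-K$ on $I$, and $\sup|d|<K$. Letting $\varepsilon\to0$ proves the claim.

For (a), take $w_0=2K\sin\Omega t$. Since $|1-T({\rm i}\Omega)|=|1-{\rm i}\Omega G({\rm i}\Omega)|\ge1$, equation (4) gives $|H({\rm i}\Omega)|\ge\Lambda(\Omega)$.

For (b), put $\theta=\Omega t$ and take $w_0=K(\sin\theta+\lambda(\cos\theta-\cos3\theta))$. The condition $\sigma_0(0)=0$ reads
$$\operatorname{Im}\delta_1+\lambda\left(\tfrac89+\operatorname{Re}(\delta_1-\delta_3)\right)=0,$$
and it has a solution $\lambda=O(\delta_0)$. Both $w_0/K$ and $-\sigma_0/(gK)$ then vanish at $\theta=0,\pi$ and are $C^1$-close to $\sin\theta$. So (6) holds for small $\delta_0$. Finally,
$$|1-T({\rm i}\Omega)|\ge\cos\arg(1+\delta_1)\ge\tfrac12 .$$
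The first harmonic of $x_0$ thus has amplitude at least $K\Lambda(\Omega)/2$, and $\max|x_0|$ is at least half of that. ∎

The HB prediction at a frequency as in (a) is $\frac4\pi K|G({\rm i}\Omega)|$. Under disturbances, every such prediction is therefore a rigorous lower bound.

### D. The Static Sliding Manifold

For the undisturbed system of [12], the SSM has
$$\hat x_{\rm S}^0=\hat\sigma_{\rm S}^0\ge c_{\rm S}K\tau,\qquad c_{\rm S}>0.\tag{7}$$
We verify this by Tsypkin's method [5]. Scale to $K=\tau=1$, so that $\dddot x+2\ddot x+\dot x=v$. Let $v$ be a square wave of half period $2\theta$. At the switching instants, the antiperiodic response equals
$$\pm\left(2\tanh\theta-\theta-\theta/\cosh^2\theta\right).$$
The bracket is positive for small $\theta$ and negative for large $\theta$, so we can choose $\theta$ at a root.

The function $\ddot x+\dot x$ is strictly monotone on each half period. Rolle's theorem, applied to $x$ and to $e^t\dot x$, shows that $x$ has no zeros other than the switching instants. Over a period, $\int xv=-2\int\dot x^2<0$. Hence $v=-\operatorname{sign}x$, which proves (7).

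## IV. Dynamic Sliding Manifold

### A. The Optimal Rate of Reduction

By a compact family of actuators we mean one with fixed degrees whose coefficients range over a compact set.

**Theorem 1.** *Consider the plant (1) and a compact family of minimum-phase actuators (2) of relative degree $r\ge2$.*

*(a) There are $\mu\in(0,1)$ and $\kappa,C,a_0>0$ such that, for $a\ge a_0$, the DSM*
$$W(s)=\frac{(s+\mu a)^{r-1}(s+\kappa a^{r+1})}{(s+a)^r}\tag{8}$$
*is admissible for every actuator in the family and satisfies*
$$\hat x+\hat\eta\le CKa^{-(r+1)},\qquad \hat\sigma\le CKa^{-1},\qquad \hat u\le CKa^{-r},\qquad \hat u_{\rm a}\le CK.$$

*(b) For each actuator in the family and each $m$ there is $c_m>0$ with the following property. If $a\ge1$, every admissible DSM of order $m$ whose poles have modulus at most $a$ satisfies $\hat x\ge c_mKa^{-(r+1)}$, wherever its zeros are placed.*

*Proof.* (a) We first choose $\mu,\kappa$ so that
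$$\chi(s)=s^r(s+1)^r+\beta\kappa(s+\mu)^{r-1}\tag{9}$$
is Hurwitz for all $\beta$ in the family. For large $\kappa_0$, the polynomial $s^r+\beta\kappa_0(s+1)^{r-1}$ is Hurwitz, because $r-1$ of its roots are near $-1$ and all roots sum to $-\beta\kappa_0$. Fix such a $\kappa_0$ and put $\kappa=\mu\kappa_0$. As $\mu\to0$, $r$ roots of $\chi$, divided by $\mu$, tend to the roots of that polynomial. The other $r$ roots tend to $-1$. So a small $\mu$ works.

Let $Y=1/(s^r+\beta W)$. Then
$$Y(as)=a^{-r}\frac{(s+1)^r}{\chi_a(s)},\qquad \chi_a=\chi+\beta a^{-r}s(s+\mu)^{r-1}.$$
For large $a$, the polynomial $\chi_a$ is Hurwitz, and so is $s^rD+\beta N=a^{2r}\chi_a(s/a)$. Moreover,
$$\|s^jY\|_a=O(a^{j-r})\qquad(0\le j\le r).$$

Divide $M$ by $B$ to get
$$M/B=s^r+\Gamma,\qquad \Gamma=\sum_{j<r}\pi_js^j+\Theta,$$
where $\Theta$ is stable and strictly proper. Since $\|\Theta\|_a=O(a)$ and $r\ge2$, we have $\|\Gamma Y\|_a=O(1/a)$. Now
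$$R=B\,(s^rD+\beta N)(1+\Gamma Y),\qquad T=\frac{1-s^rY}{1+\Gamma Y},\qquad \frac TW=\frac{\beta Y}{1+\Gamma Y}.$$
For large $a$, it follows that $R$ is Hurwitz, $\|T\|_a=O(1)$ and $\|T/W\|_0=O(a^{-r})$. All these estimates are uniform over the family.

Finally,
$$\frac1{(s+a)W}=\left(\frac{s+a}{s+\mu a}\right)^{r-1}\frac1{s+\kappa a^{r+1}}$$
has a nonnegative impulse response. Its peak-to-peak gain is therefore its value at $0$, which is $\mu^{1-r}\kappa^{-1}a^{-(r+1)}$. Lemma 1 with $\nu=a$ gives all four bounds.

(b) Since $\deg BN\le\deg R-2$, the two coefficients of $R$ after the leading one are $O(a)$ and $O(a^2)$. The polynomial $R$ is a product of monic linear and quadratic factors with positive coefficients. Hence all its roots have modulus $O(a)$.

For a Hurwitz polynomial $p$, let $\arg p({\rm i}\omega)=\sum_\lambda\arg({\rm i}\omega-\lambda)$, summed over its roots. Each term lies in $(-\pi/2,\pi/2)$ and equals $\pi/2+O(|\lambda|/\omega)$. The continuous argument of $G({\rm i}\omega)$ therefore starts at $-\pi/2$ and satisfies
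$$\arg G({\rm i}\omega)\le-(r+1)\frac\pi2+O(a/\omega).$$
It equals $-\pi$ at some $\Omega=O(a)$. Lemma 2(a) and (5) finish the proof. ∎

**Remark 1.** The choice of $\mu$ and $\kappa$ uses only $r$ and the range of $\beta$. The design has high gain, because one zero of (8) grows like $a^{r+1}$. The theorem concerns the steady state and gives no bound on transient peaks or on the effect of measurement noise.

### B. The Least Order

Write $p_j$ for the coefficient of $s^j$ in a polynomial $p$, with $p_j=0$ for $j<0$. Define
$$\gamma=M_{n-1}-B_{n-r-1}=\sum(\text{zeros of }A)-\sum(\text{poles of }A)-F_{22}.$$
For an integrator and an actuator without zeros, $\gamma>0$.

We use Asner's theorem that all minors of the Hurwitz matrix of a Hurwitz polynomial $p$ with positive coefficients are nonnegative [17]. Its $2\times2$ minors give $p_jp_{j+3}\le p_{j+1}p_{j+2}$. So $p_j/p_{j+2}$ is nondecreasing in $j$, and
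$$p_jp_l\le p_{j+2}\,p_{l-2}\qquad(0\le j,\quad j+3\le l\le\deg p).\tag{10}$$

**Theorem 2.** *Consider the plant (1) and an actuator (2) without imaginary zeros.*

*(a) Admissible DSMs of order $m$ with arbitrarily small $\hat x+\hat\sigma$ exist if and only if the actuator is minimum phase and $m\ge r$.*

*(b) Let the actuator be minimum phase. Admissible DSMs of order $m$ with arbitrarily small $\hat x$ exist if $m=r-1$ and $\gamma>0$. They do not exist if $m\le r-2$, or if $m=r-1$ and $\gamma<0$.*

*Proof.* Sufficiency in (a) follows from Theorem 1, after adding decoupled stable states if $m>r$. The remaining claims take three steps.

*Step 1: unstable zeros.* Let $\lambda$ be a zero of $A$ of multiplicity $j$ with $\operatorname{Re}\lambda>0$, and let $d=0$. For $t\le0$ put $\eta=0$, $x=0$, $z=0$ and
$$v=K\operatorname{Re}e^{\lambda t},\qquad \xi=K\operatorname{Re}\left[(\lambda I-A_\xi)^{-1}b_\xi e^{\lambda t}\right].$$
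Then $u=0$ and $\sigma=0$, so this is a bounded Filippov solution. Continue it to $t>0$ in any way. Its time shifts start in a fixed bounded set, so $\sup|x|\le\hat x^0$.

The state of an admissible loop grows at most linearly. Hence the Laplace transforms $\mathcal X,\mathcal U$ of $x,u_{\rm a}$ on $t\ge0$ are analytic for $\operatorname{Re}s>0$. The resolvent identity gives
$$(s-\Phi(s))\mathcal X(s)=A(s)\left[\mathcal U(s)-\frac K2\left(\frac1{s-\lambda}+\frac1{s-\bar\lambda}\right)\right].$$
The derivative of order $j-1$ of the right side at $\lambda$ is a nonzero constant, independent of the DSM. That of the left side has modulus at most $C\sup|x|$, with $C$ independent of the DSM. Thus $\hat x^0$ is bounded away from zero.

From now on the actuator is minimum phase.

*Step 2: orders below $r$.* Let $m\le r-1$, and take a sequence of admissible DSMs with $\hat x\to0$. We show that $m=r-1$, $\gamma\ge0$, and $\hat\sigma\not\to0$. This proves all remaining negative claims.

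Let $|p|$ be the largest modulus of a coefficient of $p$. Passing to a subsequence, assume
$$D/|D|\to D^\infty,\qquad N/|N|\to N^\infty,\qquad |N|/|D|\to\rho\in[0,\infty].$$

Suppose first that $\rho<\infty$. Then $R/|D|\to R^\infty=MD^\infty+\rho\beta BN^\infty$. Since $\deg BN<n$, this limit has degree $n+\deg D^\infty$. Away from finitely many points,
$$\frac{|D|}{|N|}\,G\to G^\infty=\frac{\beta BN^\infty}{sR^\infty}.$$
The function $G^\infty$ has a positive high-frequency gain and relative degree
$$r^\infty=r+1+\deg D^\infty-\deg N^\infty\ge2.$$

If $r^\infty=2$, the hypothesis of Lemma 2(b) holds at a fixed large $\Omega$ for all late members of the sequence.

If $r^\infty\ge3$, note that exactly $\deg N^\infty$ roots of $N$ and $\deg R^\infty$ roots of $R$ stay bounded. The others tend to infinity. At a fixed $\omega$, a real root or conjugate pair tending to infinity contributes $o(1)$ to the argument. Hence, along the sequence,
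$$\arg G({\rm i}\omega)=-r^\infty\frac\pi2+O(1/\omega)+o(1).$$
So the argument equals $-\pi$ at a bounded frequency, and Lemma 2(a) applies.

In both cases (5) contradicts $\hat x\to0$. Therefore $\rho=\infty$.

Pass to a subsequence on which every $R_j/|D|$ converges in $[0,\infty]$. Some limit is infinite, because $|BN|\ge|N|$. Let $j$ be the largest index with an infinite limit. Since $BN$ is monic and $|D|\ge1$,
$$j\le\deg BN-1=n-r+m-1\le n-2.$$
For $l=n+\deg D^\infty$, the ratio $R_l/|D|$ has a positive limit. If $l\ge j+3$, dividing (10) for $R$ by $|D|^2$ makes the left side unbounded and the right side bounded. Hence $l=n$, $j=n-2$, $m=r-1$ and $D^\infty=1$. As $D$ is monic of positive degree, $|D|\to\infty$.

Put $b_1=B_{n-r-1}$ and $X=\beta(BN)_{n-2}=\beta(N_{m-1}+b_1)$. Then $X/|D|\to\infty$ and $(BN)_{n-3}\ge b_1N_{m-1}$. For fixed $k\ge0$, the polynomial $p=sR+k\beta BN$ thus has
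$$p_{n+1}=(1+o(1))|D|,\qquad p_n=(M_{n-1}+o(1))|D|,$$
$$p_{n-1}=(1+o(1))X,\qquad p_{n-2}\ge(b_1+k+o(1))X.$$
If $p_{n-2}p_{n+1}\le p_{n-1}p_n$ holds along a subsequence, then $b_1+k\le M_{n-1}$, that is, $k\le\gamma$.

For $k=0$ this inequality follows from (10) for $R$, and it is trivial if $n=2$. Hence $\gamma\ge0$.

For fixed $k>\gamma$, the polynomial $p$ is not Hurwitz for late members of the sequence. For each member it is Hurwitz at sufficiently small positive gains, because $T(0)>0$. So some gain $k'\in(0,k]$ gives a root ${\rm i}\Omega$. We have $\Omega\ne0$, since $\beta B(0)N(0)>0$. Thus $G({\rm i}\Omega)=-1/k'$, and Lemma 2(a) gives $\hat\sigma\ge2K/k$.

*Step 3: order $r-1$ with $\gamma>0$.* Fix $\nu>0$ with $\gamma_1=\gamma-(r-2)\nu>0$. For large $k$ put $\mu=k^{-2}$ and
$$W=k(s+\nu)^{r-2}U,\qquad U=\frac{1+\mu^{r-1}s/k}{(1+\mu s)^{r-1}}.$$
This is a DSM of order $r-1$ with $W(\infty)=1$. Write
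$$\frac{M}{B(s+\nu)^{r-2}}=s^2+\gamma_1s+\Theta,$$
where $\Theta$ is stable and proper. Put
$$Y=\frac1{s^2+\gamma_1s+\beta k},\qquad \Delta=\Theta Y+\beta k(U-1)Y.$$
Then
$$R=BD(s+\nu)^{r-2}\,\frac{1+\Delta}{Y},\qquad T=\frac{\beta kUY}{1+\Delta}.$$

The impulse response of $Y$ is $e^{-\gamma_1t/2}\sin(\omega t)/\omega$ with $\omega\sim\sqrt{\beta k}$. So $\|Y\|_\nu=O(k^{-1/2})$ and $\|sY\|_\nu=O(1)$. Also,
$$\frac{U-1}s=\frac{\mu^{r-1}/k}{(1+\mu s)^{r-1}}-\mu\sum_{j=1}^{r-1}(1+\mu s)^{-j}$$
has norm $O(\mu)$. Hence $\|\Delta\|_\nu=O(k^{-1/2})$, the polynomial $R$ is Hurwitz, and $\|T\|_\nu=O(k^{1/2})$.

For $\mu\nu\le1$, the function $1/((s+\nu)W)$ has a nonnegative impulse response, and its peak-to-peak gain is $1/(k\nu^{r-1})$. Lemma 1 gives $\hat x=O(k^{-1/2})$. ∎

### C. The First-Order Manifold Without Disturbance

Consider now the integrator with
$$A(s)=\frac1{\tau^2s^2+2\zeta\tau s+1},\qquad W(s)=\frac{s+b}{s+a}.\tag{11}$$
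This is the DSM of [12] with $f=-a$, $g=a-b$, $h=-1$ and $l=1$. That paper takes $\zeta=1$ and $b\to0$. We keep $b>0$ fixed, so the ideal sliding motion decays like $e^{-bt}$.

By Theorem 2, this DSM cannot make both amplitudes arbitrarily small under disturbances. For $d=0$ it can.

**Theorem 3.** *For the integrator with (11), assume $\tau>0$ and $0<b\tau<2\zeta$. Put $c=2\zeta-b\tau$ and $\epsilon=1/(a\tau)$. The DSM is admissible, and as $a\to\infty$,*
$$\hat x^0=\sqrt3\,K\tau\left(\frac\epsilon c\right)^{3/2}\left(1+O(\epsilon^{1/4})\right),$$
$$\hat\sigma^0=\frac{3K\tau\epsilon^2}{2c}\left(1+O(\epsilon^{1/2})\right),\qquad \hat u^0=\frac{3K\epsilon}{2c}\left(1+O(\epsilon^{1/2})\right).$$
*The estimates are uniform on compact sets of $(\tau,\zeta)$ satisfying the assumption.*

*Proof.* Scale to $K=\tau=1$. The polynomial
$$R=s^3+(a+2\zeta)s^2+(2\zeta a+1)s+b$$
is Hurwitz because $0<b<2\zeta$. The loop satisfies
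$$\ddot u+2\zeta\dot u=v-\dot\sigma,\qquad \dot\sigma+a\sigma=u+bx.$$
In the state coordinates $q=a\sigma$, $p=\dot u+bu$, $u$, $h=\ddot q$, and with $\alpha=\dot u=p-bu$, this becomes
$$\dot q=p-\epsilon h,\qquad \dot p=v-\epsilon\dot q-c\alpha,\qquad \epsilon\dot h=\dot p-h,\qquad \dot x+bx=q+\epsilon\dot q.\tag{12}$$
Almost everywhere, $vq=-|q|$ and $\frac d{dt}|q|=-v\dot q$. Below, constants do not depend on $\epsilon$ or on the solution. "Ultimately" means after a time that is uniform on bounded sets of initial states.

*Step 1: a global bound.* Let
$$V=|q|+\tfrac12\left(p^2+bcu^2+\epsilon^2h^2\right),\qquad J=q(\alpha-u)+\tfrac12\epsilon q^2.$$
For small $\epsilon$, equations (12) give
$$\dot V=\epsilon(2vh-h^2)-c\alpha^2-c\epsilon\alpha h-\epsilon p^2+\epsilon^3h^2\le2\epsilon-\tfrac c2\alpha^2-\tfrac\epsilon4h^2,$$
$$\begin{aligned}\dot J&=(\alpha+bu-\epsilon h)(\alpha-u)-|q|-(2\zeta+1)q\alpha\\&\le-\tfrac12|q|-\tfrac b2u^2+C(1+V)\alpha^2+C\epsilon^2h^2.\end{aligned}$$
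Also $|J|\le C(V+V^2)$. For a small fixed $\delta_1>0$, the function $\mathcal V=V+V^2+\delta_1J$ lies between $\frac12(V+V^2)$ and $2(V+V^2)$. For some $c_1>0$ and small $\epsilon$, it satisfies
$$\dot{\mathcal V}\le2\epsilon(1+2V)-2c_1V\le2\epsilon-c_1V.$$
Hence ultimately $V=O(\epsilon)$.

It follows that $\dot q=O(\epsilon^{1/2})$ and $\dot p=v+O(\epsilon^{1/2})$. The last two equations of (12) then show that ultimately
$$q,x,u=O(\epsilon),\qquad p=O(\epsilon^{1/2}),\qquad |h|\le1+O(\epsilon^{1/2}),\tag{13}$$
and consequently $\dot q=p+O(\epsilon)$ and $\dot p=v-cp+O(\epsilon)$.

*Step 2: the switching layers.* Put $\Delta=1-vh$. By (13), $\Delta\ge-C\epsilon^{1/2}$.

If $q(t)\ne0$, then $v$ is constant on a preceding interval of length $|q(t)|/(C\epsilon^{1/2})$. On this interval $\epsilon\dot h=v-h+O(\epsilon^{1/2})$. Therefore
$$|\Delta|\le C\psi(q)+C\epsilon^{1/2},\qquad \psi(q)=\exp\left(-\frac{|q|}{C\epsilon^{3/2}}\right).\tag{14}$$
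This bound also holds when $q=0$.

The function $\Psi(q)=\int_0^q\psi$ is $O(\epsilon^{3/2})$, and $\frac d{dt}(\Psi(q)p)=\psi(q)p^2+O(\epsilon^{3/2})$. On every interval $I$ of length at most one, we obtain
$$\int_I\psi(q)p^2\,dt=O(\epsilon^{3/2}),\qquad \int_I|p\Delta|\,dt=O(\epsilon^{3/4}).\tag{15}$$
The second estimate uses (14) and the Cauchy–Schwarz inequality.

*Step 3: the energy level.* Let
$$E=|q|+\tfrac12p^2,\qquad \tilde E=E+\tfrac{2c}3qp,\qquad E_*=\frac{3\epsilon}{2c}.$$
Then $\tilde E=E+O(\epsilon^{3/2})$, and
$$\dot E=\epsilon vh-cp^2+O(\epsilon^{3/2}),\qquad \tfrac d{dt}(qp)=p^2-|q|+O(\epsilon^{3/2}).$$
Combining these gives
$$\dot{\tilde E}=-\tfrac{2c}3(\tilde E-E_*)-\epsilon\Delta+O(\epsilon^{3/2}).\tag{16}$$
Thus ultimately $E\le E_*+O(\epsilon^{3/2})$ along every solution.

To see that this level is attained, start at $q=u=h=0$ and $p=\sqrt{2E_*}$. Then (13)–(16) hold from $t=0$. As long as $E\ge E_*/2$, we have $|q|\ge E_*/4$ or $p^2\ge E_*/2$ at each time. Hence
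$$\psi(q)\le\frac{2\psi(q)p^2}{E_*}+\psi(E_*/4).$$
By (14) and (15), $\int_I|\Delta|=O(\epsilon^{1/2})$ on intervals of length at most one within this time. Equation (16) then gives $E=E_*+O(\epsilon^{3/2})$. By continuity, this holds for all $t\ge0$.

On this solution $q$ has arbitrarily large zeros, since otherwise $p$ would be unbounded. Between two zeros, $\dot q$ vanishes, and there $|q|=E+O(\epsilon^2)$. Since $\sigma=\epsilon q$, the formula for $\hat\sigma^0$ follows.

*Step 4: the state.* Let $\Xi=|q|p+p^3/3$ and $y=x+\Xi$. From (12) and (13),
$$\dot\Xi=-q+\epsilon p(1-\Delta)-c(|q|p+p^3)+O(\epsilon^2),$$
so that
$$\dot y+by=2\epsilon p+(b-c)|q|p+\left(\tfrac b3-c\right)p^3-\epsilon p\Delta+O(\epsilon^2).$$
Up to $O(\epsilon^2)$, the terms $\epsilon p$, $|q|p$ and $p^3$ are the derivatives of $\epsilon q$, $q|q|/2$ and $qp^2+q|q|$, respectively. These three functions are $O(\epsilon^2)$. Variation of constants, integration by parts and (15) give $y=O(\epsilon^{7/4})$ ultimately.

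Moreover,
$$|\Xi|=|p|\left(E-\tfrac16p^2\right)\le\tfrac13(2E)^{3/2},$$
with equality when $q=0$. Together with Step 3, this gives the formula for $\hat x^0$. Finally, $u=q+\epsilon\dot q-bx=q+O(\epsilon^{3/2})$ gives the formula for $\hat u^0$. ∎

## V. Example

Take the integrator with $A=1/(\tau s+1)^2$, where $\tau\in[\tau_-,\tau_+]$ is unknown and $\tau_->0$. Then $r=2$, $\beta=\tau^{-2}$ and $\gamma=2/\tau$.

The polynomial (9) is $s^4+2s^3+s^2+\beta\kappa s+\beta\kappa\mu$. It is Hurwitz exactly when $\beta\kappa+4\mu<2$. Hence Theorem 1(a) applies to
$$W(s)=\frac{(s+a/4)(s+\tau_-^2a^3/2)}{(s+a)^2}.\tag{17}$$
Theorem 3 applies for any fixed $b\in(0,2/\tau_+)$. Table I compares the results for large $a$.

**Table I.** Chattering amplitudes for the system of [12], with $c=2-b\tau$.

| Manifold | Analysis | State | Sliding variable |
|---|---|---|---|
| SSM | (7), $d=0$ | $\ge c_{\rm S}K\tau$ | $\ge c_{\rm S}K\tau$ |
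| First order, $b\to0$ | HB [12], $d=0$ | $\sim\frac{\sqrt2}\pi K\tau(a\tau)^{-3/2}$ | $\sim\frac2\pi K\tau(a\tau)^{-2}$ |
| First order, $b$ fixed | Theorem 3, $d=0$ | $\sim\sqrt3\,K\tau(ca\tau)^{-3/2}$ | $\sim\frac3{2c}K\tau(a\tau)^{-2}$ |
| Second order (17) | Theorem 1, $\sup\lvert d\rvert<K$ | exact order $a^{-3}$ | $O(a^{-1})$ |

For large $a$, both DSMs reduce both true amplitudes below any prescribed fraction of their SSM values, simultaneously for all $\tau\in[\tau_-,\tau_+]$. The comparison in [12] holds for every $a>0$, but only for HB amplitudes in the limit $b\to0$.

As $b\to0$, the constants of Theorem 3 exceed the HB constants by the factor $\sqrt3\pi/4\approx1.36$ for the state and $3\pi/8\approx1.18$ for the sliding variable. So HB predicts the correct exponents but underestimates the amplitudes.

## VI. Conclusion

For linear plants with stable sliding dynamics and minimum-phase actuators of relative degree $r\ge2$, a DSM of order $r$ makes the true chattering arbitrarily small. Under input disturbances below the relay gain, its rate $a^{-(r+1)}$ is optimal among admissible DSMs of fixed order with poles of modulus at most $a$. No admissible DSM of lower order can make both the state and the sliding variable arbitrarily small under these disturbances.

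Three questions remain open here: actuators with imaginary zeros, the borderline case $\gamma=0$ in Theorem 2(b), and the optimal rate and least order when $d=0$.
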